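# Learning Shared Subgraphs in Ising Model Pairs Without Correlation Decay or Isolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the edges common to two ferromagnetic Ising models when the learner chooses adaptively which vertices to observe. Each graph has $p$ vertices and at most $L$ paths between any two of them, and the common edges span at most $q$ vertices. The existing guarantee assumes bounded degree, an isolated shared subgraph, and equal couplings of order $1/L$. We remove all of these assumptions. For unknown couplings in $[\alpha,\lambda]$ and error probability $\delta$, we show that

$$\frac{p}{\alpha^2}\Big[\cosh(2\lambda)^{\sqrt{2L}}\log p+\cosh(2\lambda)^{L/2}\log\frac q\delta\Big]$$

vertex observations suffice, up to a factor polynomial in $L$, $e^\lambda$ and $\log(8\lambda/\alpha)$. A matching lower bound holds whenever $\alpha\le(1-\frac1{2L})\lambda$ and $p\gtrsim L$. Learning either graph in full, or sampling non-adaptively, requires the exponent $L/2$ on the $\log p$ term. For equal couplings $\lambda\le 1/(10\sqrt L)$, we determine the complexity up to absolute constants.

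## 1 Introduction

A graphical model records the conditional dependencies among random variables in a graph. A system measured under two conditions gives two graphs, and often only their common edges matter. Varici et al. (2021) formulated the problem of learning this shared subgraph while paying for each observed vertex.

Their Theorem 1 concerns graphs with degree at most $d$ and at most $L$ paths between any two vertices. All couplings equal $\lambda=\Theta(1/L)$, with $\tanh\lambda\le 1/(L+1)$, and the shared subgraph is isolated in both graphs. A pruning stage locates its $q$ vertices and multiplicative weight updates learn its edges. The number of vertex observations is

$$O\Big(\frac{p}{\lambda^2}\log\frac p\delta\Big)+O\Big(\frac{q\,e^{O(\lambda d)}}{\lambda^2}\log\frac{q}{\delta\lambda}\Big).\tag{1}$$

We keep only the bound on the number of paths and characterize the cost at every temperature. The cost has a search term, proportional to $\log p$, and a verification term, proportional to $\log(q/\delta)$. The two terms have different exponents. In the setting of (1), our results eliminate its second term.

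### 1.1 Related Work

**Learning a single graph.** Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017) give algorithms that work at all temperatures. Their guarantees are at least exponential in $\lambda d$, which is unbounded in our class. Anandkumar et al. (2012) and Wu et al. (2013) test conditional independence given small separators, and the latter exploit ferromagnetism. Our local test is of this type. The new ingredient is a bound with the optimal exponent on the information available to it.

**Path-restricted graphs.** Shanmugam et al. (2014) prove a passive lower bound of order $\lambda^{-1}\cosh(2\lambda)^{k-1}\log(p/k)$, using pairs joined by about $k$ disjoint short paths. Two midpoints of such paths are joined by about $2k$ simple paths. When all pairs are counted, as here, their exponent is therefore about $L/2$. We attain it. Sihag and Tajer (2019) study joint recovery when the shared vertex set is known.

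**Adaptive sampling.** Vats et al. (2014) and Dasarathy et al. (2016) give active algorithms for a single graph, and Scarlett and Cevher (2017) give lower bounds. That sequential testing can replace the logarithm of the dimension by the logarithm of the sparsity is known from Malloy and Nowak (2014) and Castro (2014). Lemma 8 and Appendix C.1 adapt their ideas.

## 2 Problem Formulation

An Ising model on $\mathcal G=(V,E)$, with $|V|=p$, is the law of $\mathbf X\in\{\pm1\}^V$ given by

$$f(\mathbf x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x^ux^v\Big).$$

**Definition 1.** For $0<\alpha\le\lambda$ and an integer $L\ge1$, the class $\mathcal I_p$ consists of the models with all $J_{uv}\in[\alpha,\lambda]$ and at most $L$ simple paths between any two vertices. The shared subgraph $(V_{\rm s},E_{\rm s})$ of $\mathcal G_1,\mathcal G_2\in\mathcal I_p$ has $E_{\rm s}=E_1\cap E_2$, and $V_{\rm s}$ is the set of endpoints of these edges.

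In each round the learner chooses a model and a vertex set, and observes a fresh sample on that set. The cost of the round is the size of the set. Requiring the same set to be observed in both models changes costs by at most a factor of two.

**Definition 2.** For $2\le q\le p$ and $0<\delta\le1/4$, consider learners that return $E_{\rm s}$ with probability at least $1-\delta$ for every pair with $|V_{\rm s}|\le q$. The sample complexity $N^*$ is the infimum of their worst-case expected cost over these pairs. The parameters $L,\alpha,\lambda,q,\delta$ are known.

Throughout,

$$C=\cosh2\lambda,\qquad H=\frac{C^{L/2}}{\alpha^2},\qquad \Psi=\frac p{\alpha^2}\Big[C^{\sqrt{2L}}\log p+C^{L/2}\log\frac q\delta\Big].$$

We write $\mathrm{poly}$ for any quantity bounded by an absolute power of $Le^\lambda\log(8\lambda/\alpha)$. This bound does not involve $p$, $q$, $\delta$ or the degrees.

## 3 Algorithm

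At low temperature, two vertices can agree in almost every sample. Deciding which of them is adjacent to a third vertex is then expensive. The algorithm postpones such decisions until it can make them sequentially.

**Algorithm 1** (details in Appendix A)

1. For each model $\mathcal G_i$, use complete samples to prune the vertex pairs to a sparse candidate graph $F_i\supseteq E_i$, with a small *core* in each component.
2. For each pair in $F_1\cap F_2$, form a test of constant error probability for membership in both graphs.
3. Apply sequential selection to these tests, and return the accepted pairs.

## 4 Main Results

**Theorem 1 (Sufficient condition).** For all $L\ge1$ and $0<\alpha\le\lambda$, Algorithm 1 returns $E_{\rm s}$ with probability at least $1-\delta$ at expected cost at most $\mathrm{poly}\cdot\Psi$.

**Theorem 2 (Necessary conditions).** There are absolute constants $c,c_0>0$ such that the following hold for $p\ge c_0L$.

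(a) For all $\alpha\le\lambda$,
$$N^*\ge cp\Big[\frac{C^{\lfloor\sqrt L\rfloor}}{\sinh^2\alpha}\log p+\frac{C^{L/2}}{\alpha^2}\log\frac q\delta\Big].$$

(b) If $\alpha\le(1-\frac1{2L})\lambda$, then $N^*\ge\Psi/\mathrm{poly}$.

(c) A non-adaptive learner of $E_{\rm s}$ has worst-case expected cost at least $cpH\log(p/\delta)$. So does an adaptive learner of $E_1$.

For weak, equal couplings the factor $\mathrm{poly}$ can be removed.

**Theorem 3.** If $\alpha=\lambda\le1/(10\sqrt L)$, then $E_{\rm s}$ can be recovered with probability $1-\delta$ in polynomial time from $O(\lambda^{-2}\log(p/\delta))$ complete samples. Hence $N^*=\Theta(p\lambda^{-2}\log(p/\delta))$ for $p\ge c_0L$.

**Remark 1.** The condition $\tanh\lambda\le1/(L+1)$ implies $\lambda\le1/L$. With equal couplings, either $L\ge100$ and Theorem 3 applies, or $\mathrm{poly}$ and $C^{L}$ are bounded and Theorem 1 applies. Thus the first term of (1) suffices by itself, without isolation or a degree bound. By Theorem 2(a) with $q=p$, that rate is unattainable when $\lambda^2L\to\infty$. The scale $L^{-1/2}$ is therefore optimal.

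**Remark 2.** Fix $\alpha,\lambda,q,\delta$ and take $p$ sufficiently large in terms of $L$. The shared subgraph then costs $e^{O(\sqrt L)}p\log p$ observations, whereas either full graph costs $e^{\Omega(L)}p\log p$.

## 5 Conclusion

We have found both exponents in the minimax cost of learning a shared subgraph of path-restricted ferromagnets. Some questions remain. When $\alpha>(1-\frac1{2L})\lambda$, which includes equal couplings, the verification exponent $L/2$ is still exact, but we only place the search exponent between $\lfloor\sqrt L\rfloor$ and $\sqrt{2L}$. We have not optimized the factor $\mathrm{poly}$. Also, the local test in Algorithm 1 searches over $\exp(\mathrm{poly})$ models, so we do not claim a running time polynomial in $L$.

## A Algorithm Details

Write $\mu_{uv}=\mathbb E[X^uX^v]$ and $\epsilon_{uv}=\mathbb P[X^u\ne X^v]=(1-\mu_{uv})/2$. For distinct $u,v,w$, put

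$$P_{ij}=\mathbb P[X^uX^w=i,\ X^vX^w=j],\qquad A=\sqrt{P_{++}P_{--}},\qquad B=\sqrt{P_{+-}P_{-+}}.$$

Hats denote empirical values. With $\kappa=e^{-O(1+\lambda)}$ from Lemma 4, set

$$\tau=1-e^{-\alpha/2},\qquad \rho=\kappa C^{-\sqrt{L/2}},\qquad \eta=\tau\rho/100.$$

Note that $\alpha/(2+\lambda)\le\tau\le\tanh\alpha$.

**Pruning.** Draw $\lceil\eta^{-2}\log(40p^4/\delta)\rceil$ complete samples and start from $F=\{uv:\hat\mu_{uv}\ge\tau/2\}$. For each component $U$ of $F$, let

$$K=\{u\in U:\hat\epsilon_{uw}<\rho/2\text{ for some }w\in U\setminus\{u\}\}.$$

- If $|K|\le2L$, delete each pair $uv$ for which some $w\in U$ gives $\hat B>e^{-2\alpha}\hat A+4\eta$.
- If $|K|>2L$, delete each pair $uv$ for which some $w\in U$ gives $\hat A-\hat B\le4\eta$. Then reset $K=\emptyset$.

The final set $K$ is the core of $U$.

**Sequential selection.** The input consists of a sparsity bound $s\ge1$, an error level $\delta'\le1/4$, and a set of items. Item $e$ has a repeatable yes/no test of cost at most $c_e$. Put

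$$\Sigma=\sum_ec_e,\qquad n_0=\lceil8\log(18s/\delta')\rceil,\qquad n_e=n_0+\lceil8\log(\Sigma/c_e)\rceil.$$

Repeat the test of $e$ on fresh samples. Reject $e$ at the first $n\in[n_0,n_e]$ at which at most half of its $n$ answers are yes. Accept $e$ if there is no such $n$.

**Steps 2 and 3.** The test of a pair answers yes if the test of Lemma 9 does so in both models. Step 3 uses $s=q^2$ and $\delta'=\delta/2$. It is stopped if its cost would exceed the bound $\mathrm{poly}\cdot pH\log(p/\delta)$ obtained in Appendix B.4.

## B Sample Complexity Analysis

We first bound how tightly vertices can be bound together. We then analyze pruning, and finally the tests.

Put $t=\tanh\lambda$ and $\gamma=\log C=2\operatorname{atanh}(t^2)$. We often use $\lambda^2/\gamma=O(1+\lambda)$.

A *block* is a bridge or a maximal 2-connected subgraph. A *branch at $w$* is a component of $\mathcal G-w$ adjacent to $w$. Two vertices of a component either share a block or are separated by a third vertex. Path counts multiply across a separating vertex.

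The FKG inequality (Fortuin et al., 1971) states that increasing functions are nonnegatively correlated under a log-supermodular measure. It covers ferromagnets with arbitrary fields. We also use the following standard facts.

- **(F1)** With nonnegative couplings and fields, expectations of spin products are nonnegative and nondecreasing in the couplings (Griffiths' inequalities; Kelly and Sherman, 1968).
- **(F2)** Summing out a branch leaves the Ising model on the remaining graph. The vectors $(X^xX^w)_{x\in Q}$ for different branches $Q$ at $w$ are independent. In particular, $\epsilon_{uv}\ge\epsilon_{uw}$ if $w$ separates $u$ from $v$.
- **(F3)** Deleting $j$ edges changes each probability by a factor of at most $e^{2\lambda j}$.
- **(F4)** Condition on the spins of a set $S$ not containing $u,v$. The cross ratio $P(+,+)P(-,-)/[P(+,-)P(-,+)]$ of $(X^u,X^v)$ equals $1$ if $S$ separates $u$ from $v$. It is at least $e^{4\alpha}$ if $uv\in E$, by FKG applied with that edge removed.

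### B.1 Correlation Bounds for Path-Restricted Graphs

**Lemma 1.** Let $\mathcal B$ be a block of $\mathcal G\in\mathcal I_p$, with cycle rank $\nu=|E(\mathcal B)|-|V(\mathcal B)|+1$. Any two of its vertices are joined by at least $\nu+1$ paths. At most $2L$ of its vertices have degree at least three in $\mathcal B$. At most $2L$ of its vertices lie at any given finite distance from a given vertex of $\mathcal G$.

*Proof.* Bridges are trivial. Given $u\ne v$ in a 2-connected graph, the vertices can be ordered from $u$ to $v$ so that every other vertex has an earlier and a later neighbor (Lempel et al., 1967). Form a spanning tree by joining each vertex except $u$ to an earlier neighbor.

For each of the $\nu$ non-tree edges, follow the tree from $u$ to its earlier end, cross it, and continue forward to $v$. These paths have distinct first non-tree edges. The tree path is one more, so $\nu<L$.

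The second claim follows from $\sum_x(\deg_{\mathcal B}x-2)=2\nu-2$. For the third, take a breadth-first tree of $\mathcal B$ from its vertex nearest to the given one. Each leaf meets a non-tree edge. So there are at most $2\nu$ leaves, and no level is larger than that. □

The next lemma is a log-odds form of the path bound of Fisher (1967). The covariance inequality in its proof is obtained by the argument of Lebowitz (1974).

**Lemma 2.** In a ferromagnetic multigraph with couplings at most $\lambda$,

$$\operatorname{atanh}\mu_{uw}\le\sum_{\text{paths }P\text{ from }u\text{ to }w}\operatorname{atanh}(t^{|P|}).$$

In particular, $\epsilon_{uw}\ge C^{-M}/2$ if $u$ and $w$ are nonadjacent and joined by at most $M$ paths.

*Proof.* Fix $X^w=1$. Let $Z(\cdot)$ be the partition function of $\mathcal G-u-w$ as a function of the field, and let $h\ge0$ be the field exerted by $w$. For $b\ge0$ put $\Phi(b)=\frac12\log[Z(h+b)/Z(h-b)]$. Then

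$$\operatorname{atanh}\mu_{uw}=\sum_{e=uw}J_e+\Phi\Big(\sum_{e=ux,\ x\ne w}J_e\mathbf 1_x\Big).\tag{2}$$

Let $\sigma,\sigma'$ be independent configurations with fields $h+b$ and $h-b$. With $s=(\sigma+\sigma')/2$ and $r=(\sigma-\sigma')/2$, we have $\partial_x\partial_y\Phi=2\operatorname{Cov}(s_x,r_y)$.

Given $S=\{x:s_x\ne0\}$, the spins $s|_S$ and $r|_{S^c}$ are independent ferromagnets with couplings $2J$ and fields $2h$ and $2b$. The probability of $S$ is proportional to the product $Z_SZ'_{S^c}$ of their partition functions. For $x\notin S$, the ratio

$$Z_{S\cup\{x\}}/Z_S=2\,\mathbb E_S\cosh\Big(2h_x+2\sum_{y\in S}J_{xy}s_y\Big)$$

increases with $S$, by (F1) and the power series of $\cosh$. The same holds for $Z'$, so the law of $S$ is log-supermodular. By (F1), $\mathbb E[s_x\mid S]$ increases with $S$ and $\mathbb E[r_y\mid S]$ decreases. FKG gives $\operatorname{Cov}(s_x,r_y)\le0$.

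Thus all second derivatives of $\Phi$ are nonpositive. Since $\Phi(0)=0$, it is subadditive on nonnegative fields. Moreover,

$$\Phi(J_e\mathbf 1_x)\le\varphi(\operatorname{atanh}\mu^{\mathcal G-u}_{xw}),\qquad\varphi(z)=\operatorname{atanh}(t\tanh z).$$

On $[0,\infty)$ the function $\varphi$ is increasing and concave with $\varphi(0)=0$, hence subadditive. It maps $\operatorname{atanh}(t^j)$ to $\operatorname{atanh}(t^{j+1})$. Induction on the number of vertices in (2) proves the bound. The last claim follows from $\epsilon_{uw}=1/(1+e^{2\operatorname{atanh}\mu_{uw}})$. □

Next we show that a vertex with many edges into one branch has a partner that splits the branch into small parts. The growth argument is the one used for balanced connected partitions by Chlebíková (1996).

**Lemma 3.** In a multigraph, let $u$ have $d$ edges into a branch $Q$ at $u$. Suppose that some $y\in Q$ is joined to every vertex by at most $M$ paths, and that $d\ge3\sqrt M$. Then there is $b\in Q$ such that each component of $Q-b$ receives fewer than $d/4$, and at most $2M/d$, edges from $u$.

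*Proof.* Call $S\subsetneq Q$ a *side* if it is empty or if both $S$ and $Q\setminus S$ are connected. Let $d(S)$ count the edges from $u$ to $S$. A path from $y$ to a fixed vertex of the opposite part can pass through $u$ using any one edge to each part. Hence

$$d(S)(d-d(S))\le M<3d^2/16.\tag{3}$$

So each side is either *light*, with $d(S)<d/4$, or has $d(S)>3d/4$.

Take a maximal light side $S$ and a vertex $b\in Q\setminus S$ adjacent to it (any vertex if $S=\emptyset$). Let $Y$ be a component of $Q-S-b$. It is adjacent to $b$, so $Q\setminus Y$ is a side strictly containing $S$. By maximality, $Y$ is light.

If $Y$ were adjacent to $S$, then $S\cup Y$ would be a side with fewer than $d/2$ edges from $u$. It would be light, contradicting maximality. Thus every component of $Q-b$ is a light side, and (3) gives the second bound. □

The next lemma will give the search exponent. It restricts only the paths that start at one vertex.

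**Lemma 4.** There is $\kappa=e^{-O(1+\lambda)}\le e^{-4\lambda}/2$ with the following property. Suppose $\mathcal G$ is connected and some vertex $y$ is joined to every vertex by at most $M$ paths. Then $\epsilon_{uw}\ge\kappa C^{-M}$ for all $u\ne w$. Also, for every edge $uv$ and every $w\notin\{u,v\}$,

$$\mathbb P[X^u=X^v=-X^w]\ge\kappa C^{-M}.$$

*Proof.* We prove the first claim for multigraphs with edge multiplicities at most two. Let $Q$ be the branch at $u$ containing $w$, and let $u$ have $d$ edges into $Q$.

Suppose $y\notin Q$. Every $u$–$w$ path extends to a $y$–$w$ path, so there are at most $M$ of them. Delete the direct edges $uw$ and apply (F3) and Lemma 2.

Suppose $y\in Q$, and either $d<3\sqrt M$ or $2\lambda d\le M\gamma$. Then $2\lambda d\le M\gamma+9\lambda^2/\gamma$. Deleting the $d$ edges makes $X^u$ and $X^w$ independent, and (F3) gives the claim.

Otherwise take $b$ from Lemma 3. Delete the edges from $u$ to $b$ and to the components of $Q-b$ containing $y$ or $w$. There are at most $2+4M/d\le2+8\lambda/\gamma$ of them, so (F3) loses a factor $e^{O(1+\lambda)}$. Each remaining $u$–$b$ path extends to a $u$–$y$ path, so there are at most $M$. In the new graph, $b$ equals $w$ or separates it from $u$. There $\epsilon_{uw}\ge\epsilon_{ub}\ge C^{-M}/2$, by (F2) and Lemma 2.

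For the second claim, condition on $X^u=X^v$, which has probability at least $1/2$. This contracts $uv$ and creates multiplicities at most two. Paths of the contracted graph lift injectively, so the hypothesis is preserved. Apply the first claim and halve the constant. □

The following lemma will give the verification exponent.

**Lemma 5.** Let $u,v$ be nonadjacent vertices of a connected model as in Definition 1, with $\mathcal G-u$ and $\mathcal G-v$ connected. For every set $S$ of other vertices,

$$I(S):=\sum_{\mathbf x^S}\min_{i,j}\mathbb P[X^u=i,X^v=j,\mathbf X^S=\mathbf x^S]\ \ge\ \frac{e^{-O(1+\lambda)}}{L}\,C^{-L/2}.$$

*Proof.* Enlarging $S$ can only decrease $I(S)$, so take all other vertices. Given their spins, $X^u$ and $X^v$ are independent, with local fields $h_u=\sum_xJ_{ux}X^x$ and $h_v=\sum_xJ_{vx}X^x$. Hence

$$I(S)\ge\tfrac14\,\mathbb E\,e^{-2|h_u|-2|h_v|}.$$

Assume $d=\deg u\ge\deg v$. If $d<6\sqrt L$ or $8\lambda d\le L\gamma$, we are done, because

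$$2|h_u|+2|h_v|\le4\lambda d\le L\gamma/2+288\lambda^2/\gamma.$$

Otherwise, apply Lemma 3 with $Q=\mathcal G-u$ and $M=L$ to obtain $b$.

*Counting paths.* Call a component $g$ of $\mathcal G-u-b$ a *link* if it is adjacent to $u$. Every link is also adjacent to $b$, so there are at most $L$ links. Let $m_g\ge2$ count the edges from $g$ to $\{u,b\}$. Any edge to $u$ and any edge to $b$ lie on a common $u$–$b$ path through $g$, so there are at least $m_g/2$ such paths.

For $x\notin\{u,b\}$, let $R(x)$ count the paths from $x$ to $\{u,b\}$ that stop on first arrival. Fix a link $g'\not\ni x$ and a vertex $x'\in g'$. We can travel from $x$ to one of $u,b$, cross to the other through a further link, and finish at $x'$ inside $g'$. Therefore

$$R(x)\sum_{g\not\ni x,\ g\ne g'}m_g\le2L.\tag{4}$$

Each link receives fewer than $d/4$ edges from $u$, and $d\ge6$. So $g'$ exists, and the sum is at least $d-1-d/2\ge d/3$. It follows that

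$$R(x)\le6L/d\le\Delta:=48\lambda/\gamma,\qquad\text{where }\lambda\Delta=O(1+\lambda).$$

For $x\in g$ we have $R(x)\ge m_g$, so every $m_g\le\Delta$. Apply (4) with $x$ in a link $g_1$ of largest $m_g$, and let $g'=g_2$ be any other link. This gives

$$\sum_{g\ne g_1,g_2}m_g^2\le2L.\tag{5}$$

*Reduction to the links.* Let $\xi_u,\xi_b$ be the fields that the links exert on $u$ and $b$. If $v=b$, every component of $\mathcal G-u-b$ is a link, and $(h_u,h_v)=(\xi_u,\xi_b)$. If $v\ne b$, connectedness of $\mathcal G-v$ gives $\deg v\le R(v)\le\Delta$. In both cases,

$$|h_u|+|h_v|\le|\xi_u|+|\xi_b|+\lambda(\Delta+1).$$

Delete the edge $ub$ if present, and sum out the components that are not links. Up to a factor $e^{O(1+\lambda)}$, it remains to bound

$$\frac{\mathbb E_0[e^{-2|\xi_u|-2|\xi_b|}\cosh\xi_u\cosh\xi_b]}{\mathbb E_0[\cosh\xi_u\cosh\xi_b]},\tag{6}$$

where $\mathbb E_0$ is the product of the zero-field models on the links.

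*The denominator.* Expand it into the four terms $\frac14\mathbb E_0e^{\pm\xi_u\pm\xi_b}$. In each exponent, the links contribute independent symmetric variables bounded by $\lambda m_g$. Since $z^{-2}\log\cosh z$ decreases, $\cosh(\lambda m_g)\le C^{m_g^2/4}$. By (5), the denominator is at most

$$\prod_g\cosh(\lambda m_g)\le e^{2\lambda\Delta}C^{L/2}.$$

*The numerator.* Beck (1983) proved that a sum of $n$ planar vectors of norm at most one, with independent uniform signs, has norm at most $\sqrt2$ with probability at least $c/n$, for an absolute $c>0$. Condition on the configuration of each link up to a global sign. Then $(\xi_u,\xi_b)$ is a signed sum of at most $L$ vectors of norm at most $\lambda\Delta$. So $|\xi_u|+|\xi_b|\le2\lambda\Delta$ with probability at least $c/L$. The numerator of (6) is therefore at least $ce^{-4\lambda\Delta}/L$. □

### B.2 Reducing the Candidates Through Pruning

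**Lemma 6.** With probability at least $1-\delta/(4p)$, pruning returns $F\supseteq E$ with the same components as $\mathcal G$. Each component has a core $K$ with $|K|\le2L$, and the following hold.

- **(P1)** Each vertex has at most $D=\mathrm{poly}$ $F$-neighbors in any one block of $\mathcal G$.
- **(P2)** If $uv\in F$ and $w$ separates $u$ from $v$ in $\mathcal G$, then $w\in K$ and $\{u,v\}\cap K\ne\emptyset$.

*Proof.* The Chernoff bound and the inequality $\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2$ give $\mathbb P[|\sqrt{\hat P}-\sqrt P|>\eta]\le2e^{-n\eta^2}$ for an empirical frequency from $n$ samples. Take a union bound over at most $5p^3$ events. With the stated probability, every $\hat A$, $\hat B$ and $\hat\epsilon$ is within $2\eta$ of its true value.

The initial $F$ then contains $E$, since edges have $\mu_{uv}\ge\tanh\alpha\ge\tau$. All its pairs have $\mu_{uv}\ge\tau/4$, so its components are correct. By Lemma 2, vertices at distance $j$ have $\mu_{uv}\le L\lambda t^{j-1}$. Thus pairs in $F$ are at distance at most $1+e^{2\lambda}\log(4L\lambda/\tau)=\mathrm{poly}$. Lemma 1 gives (P1).

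For (P2), fix a component $U$. We always have $P_{++}\ge1/4$ by (F1). Hence (F2) and (F4) give

$$uv\in E\ \Rightarrow\ B\le e^{-2\alpha}A,\qquad\quad w\text{ separates }u,v\ \Rightarrow\ B=A\ge\tfrac12\sqrt{\epsilon_{uw}\epsilon_{vw}}.\tag{7}$$

*Case $|K|\le2L$.* By (7), no edge is deleted. Suppose $w$ separates $u$ from $v$, and either $w\notin K$ or $u,v\notin K$. Then $\epsilon_{uw},\epsilon_{vw}\ge\rho/4$. So $B-e^{-2\alpha}A\ge\tau\rho/8>8\eta$, and the pair is deleted.

*Case $|K|>2L$.* We claim that some $y\in U$ is joined to every vertex by at most $\sqrt{2L}$ paths.

Suppose not. Then each $y$ has a *heavy* branch, containing a vertex with more than $\sqrt{2L}$ paths to $y$. Since path counts multiply, every vertex in its other branches has fewer than $\sqrt{L/2}$ paths to $y$. Orient each edge $(y,\mathcal B)$ of the block–cut tree toward $\mathcal B$ exactly when $\mathcal B$ meets the heavy branch at $y$. This oriented tree has a sink, which must be a block $\mathcal B_0$.

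Every $u\in U$ outside $\mathcal B_0$ lies in a non-heavy branch $Q$ at some $y\in\mathcal B_0$. Lemma 4 on $Q\cup\{y\}$, together with (F2), gives $\epsilon_{uw}\ge\rho$ for all $w\ne u$. Hence $K\subseteq\mathcal B_0$.

Each $u\in K$ has some $w\in K$ with $\epsilon_{uw}<\rho\le e^{-4\lambda}/2$. By (F3), deleting two edges cannot disconnect them, so $u$ has degree at least three in $\mathcal B_0$. Lemma 1 gives $|K|\le2L$. This contradiction proves the claim.

Lemma 4 now gives $P_{--}\ge\kappa C^{-\sqrt{2L}}\ge\rho^2$ for every edge $uv$ and every third vertex $w\in U$. Thus $A-B\ge\tau\rho/2>8\eta$, and no edge is deleted. Every pair separated by a vertex has $A=B$ for that vertex and is deleted. So (P2) holds with the empty core. □

### B.3 Testing the Remaining Pairs

We first test a pair when a possible separator is supplied.

**Lemma 7.** Let $u$, $v$ and a set $W$ of at most $\mathrm{poly}$ other vertices lie in one component. There is a test of cost $\mathrm{poly}\cdot H$ that, with probability at least $0.99$, answers yes if $uv\in E$ and no if $W$ separates $u$ from $v$.

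*Proof.* Put $T=W\cup\{u,v\}$. Let $\mathcal P_1$ and $\mathcal P_0$ be the sets of possible marginals on $T$ in the two cases. Write $d_{\rm H}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$.

*Separation.* Take $P\in\mathcal P_0$ and $P'\in\mathcal P_1$. In the component that generates $P$, sum out the branches at $u$ not containing $v$ and the branches at $v$ not containing $u$. The remaining model satisfies the hypotheses of Lemma 5, and the remaining part $S$ of $W$ still separates $u$ from $v$.

By (F4), for each $\mathbf x^S$ one of the four cells has $|\log(P'/P)|\ge\alpha$. In that cell, $(\sqrt P-\sqrt{P'})^2\ge\tau^2P$. Marginalization does not increase $d_{\rm H}$, so

$$d_{\rm H}(P,P')^2\ge\tau^2I(S)\ge r^2,\qquad r^2=1/(\mathrm{poly}\cdot H)\le1.$$

*Covering.* The marginal on $T$ is determined by the blocks traversed by paths from $u$ to $T$. By Lemma 1 and multiplicativity, the blocks leading to one vertex have total cycle rank at most $L$. Their union over $T$ has cycle rank at most $L|T|$, and its leaves lie in $T$.

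Sum out the degree-two vertices outside $T$. This replaces edges in series by one edge with coupling in $[0,\lambda]$. All remaining vertices outside $T$ have degree at least three, so the resulting multigraph has at most $m=6L|T|$ vertices and edges.

Rounding its couplings to a grid of mesh $r/(100m)$ changes probabilities by a factor of at most $e^{r/50}$. It therefore moves the marginal by at most $r/50$ in $d_{\rm H}$. So each $\mathcal P_i$ is covered by at most $\mathcal N$ balls of radius $r/50$ that meet it, where

$$\log\mathcal N=O\big(m\log(m+m\lambda/r)\big)=\mathrm{poly}.$$

*Testing.* Between two convex sets of distributions at distance at least $r/2$, there is a test on $n$ samples whose errors are uniformly at most $e^{-nr^2/8}$ (Le Cam, 1986, Chapter 16). The balls are convex, and balls from different covers are at least this far apart. Answer yes if some ball of $\mathcal P_1$ wins its test against every ball of $\mathcal P_0$. The answer is correct whenever the ball containing the true marginal wins all its tests. The error is thus at most $\mathcal Ne^{-nr^2/8}$, and $n=\mathrm{poly}\cdot H$ suffices. □

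Call an item *positive* if its test answers yes with probability at least $3/4$. Call it *negative* if its test answers no with probability at least $3/4$. An item may be neither.

**Lemma 8.** Suppose that at most $s$ of $n$ items are not negative. With probability at least $1-\delta'$, sequential selection accepts every positive item and no negative item. Its expected cost is $O(\Sigma\log(s/\delta'))$, and its cost is always $O(\Sigma\log(ns/\delta'))$.

*Proof.* By Hoeffding's inequality, a positive item is rejected with probability at most $\sum_{j\ge n_0}e^{-j/8}\le\delta'/(2s)$. A negative item is accepted with probability at most $e^{-n_e/8}\le\delta'c_e/(2\Sigma)$. Summing proves correctness.

A negative item uses at most $n_0+9$ repetitions in expectation. For any set of at most $s$ items, the inequality $x\log(1/x)\le x\log s+1/s$ gives

$$\sum_ec_e\log(\Sigma/c_e)\le\Sigma(1+\log s).$$

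This bounds the cost of the items that are not negative. The same inequality for all $n$ items gives the deterministic bound. □

A core vertex may have order $p$ candidate neighbors, too many to use as $W$. The next lemma finds a small separator without paying a factor $\log p$.

**Lemma 9.** On the event of Lemma 6, each $uv\in F$ has a test for $uv\in E$ with error at most $1/8$. The deterministic cost bounds of these tests sum to $\mathrm{poly}\cdot pH$.

*Proof.* Let $U$ be the component of the pair and $K$ its core.

*One endpoint, say $u$, is outside $K$.* By (P2), the components of $F[U]-u$ are exactly the branches of $\mathcal G$ at $u$. Let $W$ consist of the $F$-neighbors of $u$, other than $v$, in the branch containing $v$. It separates $u$ from $v$ unless $uv\in E$.

By (P2), each vertex of $W$ lies in $K$ or in the unique block that contains $u$ and meets this branch. Thus $|W|\le D+2L$, and Lemma 7 applies. The block sizes sum to at most $2p$, so (P1) and (P2) give $|F|\le(2D+2L)p$. The total cost of these tests is as claimed.

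*Both endpoints are in $K$.* Call the components of $F[U\setminus K]$ *pieces*. Each is a union of components $Y$ of $\mathcal G[U\setminus K]$. If $Y$ is adjacent in $\mathcal G$ to only one core vertex, then by (P2) it is a piece by itself, which we call *pendant*. Every other $Y$ carries a path between two core vertices. So there are at most $L\binom{2L}2\le2L^3$ of those.

We next bound the number of $F$-neighbors that a core vertex $z$ has in a given $Y$. By (P2), each such neighbor shares a block with some core vertex. That block contains an edge from $Y$ to $K$. Since $Y$ is connected, all its edges to one core vertex lie in one block. So at most $2L$ blocks occur, and $z$ has at most $2LD$ such neighbors. Hence $z$ has at most $\mathrm{poly}$ $F$-neighbors in each piece.

Test a piece as follows. For each $z\in\{u,v\}$ and each $F$-neighbor $x$ of $z$ in the piece, apply Lemma 7 to $x,z$ with $W=K\setminus\{z\}$. Amplify by majority vote so that the error bounds sum to at most $1/4$. Answer yes if both $z=u$ and $z=v$ receive at least one yes. This costs $\mathrm{poly}\cdot H$.

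A piece with true edges to both $u$ and $v$ is positive. A piece pendant at $z'$ is negative, because $z'$ separates it from any $z\in\{u,v\}\setminus\{z'\}$. Apply Lemma 8 to the pieces with $s=2L^3$ and $\delta'=0.01$. Abort with an arbitrary answer if the cost would exceed 100 times its expected bound, or if more than $s$ pieces are accepted.

Let $W$ consist of $K\setminus\{u,v\}$ and the $F$-neighbors of $u$ in accepted pieces. Then $|W|=\mathrm{poly}$. Suppose $uv\notin E$. A $u$–$v$ path avoiding $K\setminus\{u,v\}$ has its interior in one piece, and that piece is positive. So $W$ separates $u$ from $v$ whenever the selection succeeds.

A final use of Lemma 7 gives total error at most $0.03$, at cost $\mathrm{poly}\cdot|U|H$. Each component has at most $2L^2$ such pairs. □

### B.4 Proof of Theorem 1

Pruning costs $\mathrm{poly}\cdot p\alpha^{-2}C^{\sqrt{2L}}\log(p/\delta)$. This is at most $\mathrm{poly}\cdot\Psi$, because $\sqrt{2L}\le L/2+1$. It succeeds for both models with probability at least $1-\delta/(2p)$.

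On that event, Lemma 9 makes each shared edge a positive item and every other pair of $F_1\cap F_2$ a negative item. There are at most $q^2$ shared edges, and $\Sigma\le\mathrm{poly}\cdot pH$. By Lemma 8, the output is $E_{\rm s}$ with probability at least $1-\delta/2$, at expected cost $\mathrm{poly}\cdot pH\log(q/\delta)$.

On the same event, the cost of Step 3 never exceeds $\mathrm{poly}\cdot pH\log(p/\delta)$, which is where it is stopped. Failure of pruning therefore adds at most $\mathrm{poly}\cdot\delta H\log(p/\delta)\le\mathrm{poly}\cdot\Psi$ to the expected cost. □

### B.5 Proof of Theorem 3

We recover each graph. Let $\theta_{uv}=\operatorname{atanh}\mu_{uv}$, let $n_{uv}$ count the common neighbors of $u$ and $v$, and put $\beta=\operatorname{atanh}(t^2)\le\lambda^2$. Keeping only the paths of length at most two gives a lower bound on $\theta_{uv}$ by (F1). Lemma 2 gives an upper bound. Together,

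$$0\le\theta_{uv}-\lambda\mathbb 1_{\{uv\in E\}}-\beta n_{uv}\le L\lambda^3\le0.01\lambda.\tag{8}$$

Lemma 2 also gives $\theta_{uv}\le\lambda+L\lambda^2\le0.11$. By Hoeffding's inequality, $O(\lambda^{-2}\log(p/\delta))$ samples ensure $|\hat\theta_{uv}-\theta_{uv}|\le0.1\lambda$ for all pairs, with probability at least $1-\delta/2$.

Let $F=\{uv:\hat\theta_{uv}\ge0.8\lambda\}$, which contains $E$. By (8), a pair in $F\setminus E$ has $n_{uv}\ge0.69/\lambda>6\sqrt L$. Two such pairs $uv$ and $vw$ would give more than $L$ paths of the form $u,x,v,x',w$. So $F\setminus E$ is a matching.

The number $\hat n_{uv}$ of common $F$-neighbors therefore lies in $[n_{uv},n_{uv}+2]$. Since $2\beta\le0.2\lambda$, the statistic $\hat\theta_{uv}-\beta\hat n_{uv}$ is within $0.31\lambda$ of $\lambda\mathbb 1_{\{uv\in E\}}$. Thresholding at $\lambda/2$ recovers $E$. The matching lower bound is Theorem 2(a). □

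## C Necessary Conditions for Recovering the Shared Subgraph

We prove Theorem 2 by bounding each term separately, using three ensembles. Couplings equal $\lambda$ unless stated otherwise, and unused vertices are isolated. Two vertices joined only by $k$ paths of length two disagree with probability $1/(1+C^k)$.

### C.1 The Cost of Verification

In $\mathcal G_1$, join vertices $a$ and $b$ by $k=\lfloor L/2\rfloor+1$ paths of length two. The other $n\ge p/2$ vertices are leaves with coupling $\alpha$. Those in a set $S$ are attached to $a$, and the rest to $b$. Every pair has at most $\max\{k,2k-2\}\le L$ paths. In $\mathcal G_2$, attach all the leaves to $a$. Recovering $E_{\rm s}$ means recovering $S$.

Moving a leaf $x$ between $a$ and $b$ affects only the rounds that observe $x$. Each such round contributes Kullback–Leibler divergence at most

$$\frac{2\alpha\tanh\alpha}{1+C^k}\le\frac2H.$$

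Let $T_x$ count these rounds. If $S$ and $S'$ differ only in $x$, the chain rule and data processing give, for any event $\mathcal E$ determined by the output,

$$\frac2H\,\mathbb E_S[T_x]\ge\mathbb P_S[\mathcal E]\log\frac1{\mathbb P_{S'}[\mathcal E]}-\log2.\tag{9}$$

Put $s=\min\{q-1,\lceil n/2\rceil\}\ge q/4$. Choose $S'$ uniformly among the sets of size $s$, and $x$ uniformly in $S'$. Apply (9) with $S=S'\setminus\{x\}$ and $\mathcal E=\{\hat S=S\}$.

For fixed $S'$, these $s$ events are disjoint errors under $\mathbb P_{S'}$, so their probabilities sum to at most $\delta$. By Jensen's inequality, the average right side of (9) is at least

$$\tfrac34\log(s/\delta)-\log2\ \ge\ \tfrac14\log(s/\delta)\ \ge\ \tfrac18\log(q/\delta).$$

Given $S$, the leaf $x$ is uniform among at least $n/2$ leaves. So some $S$ has expected cost $\Omega(pH\log(q/\delta))$. This proves the second term in (a) and (b).

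For a learner of $E_1$, take $\mathcal G_2$ empty and $s=\lceil n/2\rceil$ in the same argument. For a non-adaptive learner of $E_{\rm s}$, the value $\mathbb E_S[T_x]$ does not depend on $S$. Apply (9) with $S=\{x\}$, $S'=\emptyset$ and $\mathcal E=\{\hat S=\{x\}\}$, and average over the $n$ leaves. Both cases give $\Omega(pH\log(p/\delta))$, proving (c).

### C.2 The Cost of Search

**Lemma 10.** Let $\Pi_0$ be a prior on pairs with no shared edge, and $\Pi_1$ a prior on pairs with exactly one. Let $R\subseteq V$. Consider data consisting of $m$ complete samples and infinitely many samples on $V\setminus R$ from each model. Suppose its laws under the two priors are within total variation $1/8$. Then, under $\Pi_0$, any learner in Definition 2 observes a vertex of $R$ in at least $(m+1)/4$ rounds in expectation.

*Proof.* Otherwise, by Markov's inequality, with probability at least $1/2$ under $\Pi_0$ the learner uses at most $m$ such rounds and returns $\emptyset$. This event can be simulated from the data. So it has probability at least $3/8>\delta$ under $\Pi_1$, a contradiction. □

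The remaining ensembles use a common frame, with a parameter $1\le k\le\sqrt L$. Take $n=\lfloor p/(8k)\rfloor$ hubs $v_1,\dots,v_n$. Each graph has its own center, joined to every hub by $k$ paths of length two. The two graphs use disjoint sets of midpoints, so the frames share no edge. For large $c_0$, they occupy at most $p/2$ vertices and $n\ge\sqrt p$.

**Proof of Theorem 2(a).** Take $k=\lfloor\sqrt L\rfloor$. In each graph, attach every vertex outside the frames to a hub as a leaf, with coupling $\alpha$. All path counts are at most $k^2\le L$.

Under $\Pi_0$, each leaf independently chooses a uniform ordered pair of distinct hubs, one for each graph. Fix a leaf $x$. Under $\Pi_1$, it chooses a single uniform hub for both graphs. Condition on the choices of the other leaves. Samples omitting $x$ then carry no information about its choice.

Let $P_j$ be the law of one sample when $x$ is attached to $v_j$. Put $\bar P=\frac1n\sum_jP_j$, $\ell_j=P_j/\bar P$ and $\bar X=\frac1n\sum_jX^{v_j}$. Then

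$$\mathbb E_{\bar P}[\ell_j^2]-1=\mathbb E\,\frac{\tanh^2\alpha\,(X^{v_j}-\bar X)^2}{1-\bar X^2\tanh^2\alpha}\le\chi:=4C^{-k}\sinh^2\alpha.$$

Since $\sum_j\ell_j=n$ and the hubs are exchangeable, $0\le\mathbb E_{\bar P}[\ell_j\ell_{j'}]\le1$ for $j\ne j'$.

Take $m=\lfloor\log n/(4\chi)\rfloor$ samples from each graph. Under either prior, the hub of $x$ in each graph is uniform. So the chi-square divergence of the samples from the product of the reference laws $\bar P$ is at most

$$\frac2n(1+\chi)^{2m}\le\frac2{\sqrt n}.$$

For large $c_0$, Lemma 10 applies with $R=\{x\}$. Summing over at least $p/2$ leaves gives $N^*=\Omega(p\chi^{-1}\log p)$. □

**Proof of Theorem 2(b).** Take $k=\lfloor\sqrt{L/2}\rfloor-1$, so that $\sqrt{2L}\le2k+4$. If $C^{k-1}<4L$, then $C^{\sqrt{2L}}\le\mathrm{poly}$ and (a) suffices. Assume therefore that $C^{k-1}\ge4L$. Put

$$\theta=k\gamma/2,\qquad J=\min\{2\alpha,\lambda\},\qquad J'=\operatorname{atanh}(\tanh J\tanh\theta).$$

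The mean value theorem gives

$$0\le J-J'\le\sinh(2J)\,C^{-k}\le2JC^{1-k}\le J/(2L).$$

By the hypothesis on $\alpha$, both $J$ and $J'$ lie in $[\alpha,\lambda]$.

Under $\Pi_0$, add to each frame an edge of coupling $J'$ from every hub to that graph's center. Fix $i$. Under $\Pi_1$, choose $j\ne i$ uniformly. In both graphs, replace the added edges at $v_i$ and $v_j$ by the edge $v_iv_j$ with coupling $J$. This is the only shared edge.

We check the path restriction. A vertex has at most $k+1$ paths to the center in an unchanged block, and $2k$ in the merged block. So pairs in different blocks have at most $2k(k+1)$ paths. Pairs in an unchanged block have at most $2k$.

The merged block becomes a tree when the center is removed. Between two of its other vertices, one path avoids the center, and at most $4k$ paths visit the center next to an endpoint. Every remaining path has one hub on each side of the center, in an order fixed by the endpoints, so there are at most $k^2$ of them. All these totals are at most $2(k+1)^2\le L$.

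Let $Y_l$ be the product of the spins of $v_l$ and the center. Under $\Pi_0$ these variables are independent, with law proportional to $e^{(\theta+J')Y_l}$. In particular, $\pi:=\mathbb P[Y_l=-1]\le\min\{1/2,C^{-k}\}$. After the replacement, $(Y_i,Y_j)$ has law proportional to

$$e^{\theta Y_i+\theta Y_j+JY_iY_j}.$$

By the choice of $J'$, both marginals are exactly unchanged.

Let $R_i$ consist of $v_i$ and its midpoints in both graphs. Samples omitting $R_i$ have the same law before and after the replacement. The likelihood ratio $\ell_j$ of one complete sample depends only on $(Y_i,Y_j)$, and $\mathbb E_0[\ell_j\mid Y_i]=1$, where $\mathbb E_0$ refers to $\Pi_0$. Hence $\mathbb E_0[\ell_j\ell_{j'}]=1$ for $j\ne j'$.

Write $P_{\pm\pm}$ for the law of $(Y_i,Y_j)$ after the replacement. Its cross ratio is $e^{4J}$, and $P_{+-},P_{-+}\le\pi$. Therefore

$$\mathbb E_0[\ell_j^2]-1=\frac{(P_{++}P_{--}-P_{+-}P_{-+})^2}{\pi^2(1-\pi)^2}\le\chi:=4(e^{4J}-1)^2C^{-2k}.$$

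With $m=\lfloor\log n/(4\chi)\rfloor$ samples from each graph, the chi-square divergence between the two laws is at most $\sqrt n/(n-1)$. Apply Lemma 10 to each of the disjoint sets $R_i$ and sum. Using $e^{4J}-1\le8\alpha e^{4\lambda}$, we obtain

$$N^*\ge\frac{n\log n}{16\chi}\ge\frac{e^{-O(1+\lambda)}}{\sqrt L}\cdot\frac{p}{\alpha^2}\,C^{\sqrt{2L}}\log p.$$

Together with Appendix C.1, this proves (b). □
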